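# Minimax Estimation and Tracking from Images for Moving Robots with Lipschitz Perception Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the worst-case pose error of an image-based controller can decrease with the number $N$ of labeled images. We use the model of Chou, Ozay and Berenson, with noiseless images, bounded inputs, and a perception error that is $L$-Lipschitz and zero on the training set. Their tubes rest on single-image error bounds, which in the worst case decay no faster than $N^{-1/m}$, where $m$ counts pose and environment dimensions. We consider smooth control-affine systems that never stop and whose pose has relative degree $k\ge2$, attained by the disturbance. For uniformly random data, the minimax exponent over deterministic policies is $1/(m-1+1/k)$ if $L<1$, and drops to $2/(2m-1+1/k)$ if $L>1$. Data placed on thin walls attain the first exponent for every $L$, and no placement does better over all starts. The exponents are attained for estimation from a known initial state, and for tracking by fully actuated systems with enough input margin. Planning through the data can gain at most a logarithmic factor.

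## 1 Introduction

A planner that relies on learned perception must leave room for its errors. Chou, Ozay and Berenson [1] do so by bounding the error of each image, propagating this bound through a contracting observer and controller, and planning with the resulting tubes. Their local error bounds combine a Lipschitz constant with distances to the training data. With $N$ samples in $m$ dimensions, these distances are typically of order $N^{-1/m}$.

That rate is the best possible for a single image. A robot, however, sees a stream of images and knows its dynamics. This raises two questions:

1. Can an observer beat $N^{-1/m}$ by relying on the moments when the robot passes unusually close to a training point?
2. How much more can be gained by planning through the data, or by choosing where to collect it?

We answer both for robots that keep moving. Let $k\ge2$ be the relative degree of the pose, and set
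$$\lambda_1=m-1+1/k,\qquad \lambda_2=2m-1+1/k .$$

| Data and plan | $L<1$ | $L>1$ |
|---|---|---|
| Random data, plan fixed in advance | $(\log N/N)^{1/\lambda_1}$ | $(\log N/N^2)^{1/\lambda_2}$ |
| Random data, plan and start adapted to it | $N^{-1/\lambda_1}$ | $N^{-2/\lambda_2}$ |
| Best placement of data, worst start | $N^{-1/\lambda_1}$ | $N^{-1/\lambda_1}$ |

**Table 1.** Optimal order of the pose error under the assumptions of Sec. 3.

Thus motion saves $1-1/k$ of a dimension. With random data, exactly half of this saving is lost when $L$ exceeds one. Our contributions are:

- Lower bounds for every entry of Table 1, against all deterministic policies with bounded inputs, including policies that read the raw images.
- An observer that attains rows 1 and 3 from a known initial state, for actuated and underactuated systems alike. Its error can replace the perception term in the tubes of [1].
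- A controller that attains rows 1 and 3 for fully actuated systems with enough input margin. It also attains row 2 if the pose has at least two dimensions and the plan advances along a fixed axis.
- Two cases in which the exponent $1/m$ cannot be improved: relative degree one, which includes the car of [1], and integrator chains that depart from rest.

## 2 Related Work

Our work is closest to guarantees for perception-based control. Dean, Matni, Recht and Ye [2] bound the perception error by a slope times the distance to the data, and keep a linear system near that data. They also show that their small-gain condition is necessary for a class of linear designs. Dean and Recht [3] prove uniform regression rates from noisy labels and transfer them to tracking. More recent planners [4, 5] exploit state-dependent error bounds to gather information. These works do not give a minimax rate in $N$ for the closed loop. The information-theoretic limits in [6, 7] concern a given stochastic sensor rather than a training set.

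We also draw on established techniques. Indistinguishable pairs and consistent estimators are the standard tools of optimal recovery and set-membership estimation [8, 9]. Arias-Castro, Donoho, Huo and Tovey [10] count the random points that a smooth curve can visit; see [11] for dynamic vehicles. The same count underlies $\lambda_1$, and our covering argument is in their style. Our planner uses the path construction of Lipschitz percolation [12]. To our knowledge, the closed-loop rates and their change at $L=1$ are new.

## 3 Preliminaries and Problem Statement

Consider, on a fixed horizon $[0,T]$,
$$\dot x=f(x)+Bu+B_ww,\qquad \|u\|\le\bar u,\quad \|w\|\le\bar w,$$
with $f$ smooth and $\bar u,\bar w>0$. The *pose* $p=C_rx\in\mathbb R^d$ consists of the coordinates inferred from an image. The environment parameter $\theta$ is known and constant. Write $z=(p,\theta)\in\mathbb R^m$. Vectors in $\mathbb R^d$ are padded with zeros when added to $z$.

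Training points lie in a box $Q\subset\mathbb R^m$. The trusted domain $D_x\times D_\theta$ is compact, has nonempty interior, and has all its values of $z$ in the interior of $Q$. Initial states lie in a closed ball $X_I\subset\operatorname{int}D_x$. Define $g_0(x)=C_rx$ and $g_{l+1}=Dg_l\,f$. We assume:

**(A1) Relative degree $k$.** On $D_x$, $Dg_lB=0$ and $Dg_lB_w=0$ for $l\le k-2$, and $Dg_{k-1}B_w$ is nowhere zero.

**(A2) No stopping.** There is $v>0$ such that each $x\in D_x$ has a unit vector $\nu$ with $\langle\nu,\dot p\rangle\ge2v$ for all allowed $u,w$. For $k\ge2$, this says that $\|\dot p\|\ge 2v$.

**Definitions.** A *motion* is a curve $z(t)$ generated by allowed inputs while the state is in the trusted domain. Fix $M\ge1$ such that motions satisfy $\|p^{(l)}\|\le M$ for $1\le l\le k$. By compactness, there is $T_0\in(0,T]$ with two properties. First, trajectories from $X_I$ stay in $D_x$ until $T_0$. Second, on any interval of length at most $T_0$, a motion satisfies $\langle\nu,\dot p\rangle\ge v$, with $\nu$ taken at the start of the interval.

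### 3.1 Problem statement

Let $S\subset Q$ be the set of at most $N$ training points, and let $\varrho(z)=\operatorname{dist}(z,S)$. *Random data* means $N$ independent uniform points. Fix a perception module $\hat h^{-1}$ and a reference camera $h_0$ with $\hat h^{-1}(h_0(p,\theta),\theta)=p$. An unknown camera $h$ gives the *reading*
$$y=\hat h^{-1}(h(z),\theta)=p+e(z).$$
The camera is *admissible* if $e$ is $L$-Lipschitz and vanishes on $S$, for a fixed, known $L>0$. Our upper bounds use only
$$\|e(z)\|\le L\varrho(z), \tag{1}$$
which also follows from the Lipschitz assumption on $\|e\|$ in [1] when the training error is zero.

An error of norm $L\varrho(z)$ is admissible. Hence no single-image bound valid for all admissible cameras is below $L\varrho(z)$. By a volume count, the maximum of $\varrho$ on the trusted domain is at least of order $N^{-1/m}$.

A *policy* is a deterministic causal rule for choosing $u$ and estimating $p$, with a unique closed-loop solution. It knows the model, the labeled images, $\theta$, the initial state $x_I$, and all past images.

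A policy is *$\varepsilon$-fooled* if two admissible cameras, each with an allowed disturbance, give the same training images and the same runtime images up to some time at which the two poses are at least $2\varepsilon$ apart. Any estimate or tube center, even one updated online, is then at least $\varepsilon$ from one of the poses.

Constants $c,C>0$ may depend on all problem data other than $N$ and $S$. We take $N$ large, and "w.h.p." means with probability tending to one.

## 4 Method

Let $r$ be a small length and $\tau=r^{1/k}$. In time $\tau$, a disturbance can move the pose by order $r$. The $r$-neighborhood of the arc traveled in that time consists of about $\tau/r$ balls of radius $r$. For random data, the expected number of these balls that contain $j$ training points is about
$$\mu=(\tau/r)(Nr^m)^j=N^jr^{\lambda_j}. \tag{2}$$
The rates arise by setting $\mu$ to a constant or to $\log N$.

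The relevant $j$ depends on $L$. By (1), two poses $z$ and $z+\delta$ can give the same reading only if
$$\|\delta\|\le L\varrho(z)+L\varrho(z+\delta). \tag{3}$$
For $L<1$, one training point very near $z$ refutes (3). For $L>1$, it takes two distinct points. Accordingly, set
$$j=\begin{cases}2&\text{if }k\ge2\text{ and }L>1,\\ 1&\text{otherwise,}\end{cases}\qquad \varepsilon_N=(\log N/N^j)^{1/\lambda_j}.$$
We state the results here and prove them in the Appendix.

### 4.1 Bounding the error from below

A time window $I\subset[0,T_0]$ of length $\tau$ is *$i$-blind* for a motion if every closed ball of radius $6r$ centered on $z(I)$ contains fewer than $i$ training points.

**Lemma 1 (Blind windows).** *Assume (A1)–(A2). Let $i=1$, or let $i=2$ and $L>1$. For small $r$ there is an admissible baseline camera, depending only on $S$, $r$ and $i$, with the following property. If a policy, run from $X_I$ with this camera and $w=0$, has an $i$-blind window, then it is $cr$-fooled.*

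The proof applies a constant disturbance during the window and warps the camera to hide its effect. It remains to show that blind windows cannot be avoided.

**Theorem 1 (Lower bounds).** *Assume (A1)–(A2), with any $k\ge1$ and $L>0$.*

*(a) For random data, w.h.p., every policy is $cN^{-j/\lambda_j}$-fooled from every start in $X_I\times D_\theta$.*

*(b) Fix a disturbance-free plan from $X_I\times D_\theta$, independently of the random data. W.h.p., every policy deviates from the planned pose by at least $c\varepsilon_N$ for some admissible camera and disturbance. If the planned input is applied open loop, every estimator is $c\varepsilon_N$-fooled.*

*(c) For every $S$ with $|S|\le N$, there is a start in $X_I\times D_\theta$ from which every policy is $cN^{-1/\lambda_1}$-fooled.*

Part (a) allows the planner to choose the start and the environment after seeing the data.

### 4.2 Bounding estimation error

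Let $k\ge2$. At each time $t$ that is a multiple of $r$, the observer selects a curve $q:[0,t]\to\mathbb R^d$ such that
$$q^{(l)}(0)=g_l(x_I)\ \ (l<k),\qquad \|q^{(k)}\|\le M,\qquad \|y-q\|\le L\varrho(q,\theta)\ \text{ on }[0,t]. \tag{4}$$
The true pose is one such curve. The estimates $\hat p_l=q^{(l)}(t)$ are held until the next update.

Set $\eta=(1-L)/2$ if $L<1$, and $\eta=1/2$ otherwise. Divide time into *slots* of length $a\tau$, where the small constant $a$ is fixed in App. B. A motion is *resolved* on a slot if, for every $\delta\in\mathbb R^d$ with $\|\delta\|=r$, some time $t$ in the slot satisfies
$$L\varrho(z(t))+L\varrho(z(t)+\delta)\le(1-\eta)r. \tag{5}$$

**Lemma 2 (From near passes to estimates).** *If the motion is resolved on every completed slot, then $\|\hat p_l-p^{(l)}\|\le C_1r^{1-l/k}$ for all $l<k$.*

**Theorem 2 (Estimation).** *Assume (A1)–(A2) and $k\ge2$. The bound of Lemma 2 holds for all motions and all admissible cameras simultaneously in each of these cases:*

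*(a) w.h.p. for random data, if $L\ne1$ and $r=C\varepsilon_N$;*

*(b) for an explicit set of at most $N$ points on thin walls, for any $L$, with $r=CN^{-1/\lambda_1}$.*

Feeding $\hat p_0$ to the contracting observer of [1], in place of $y$, replaces the perception term $\bar\epsilon$ in [1, Lemma 2] by $C_1r$. This holds while the inputs obey their bounds and the state stays in $D_x$. The disturbance terms in that lemma are unchanged.

**Remark 1 (A simple observer for $L<1$).** Accept a reading only if $\varrho(y,\theta)\le\eta r$, and extrapolate a polynomial through $k$ accepted readings from alternate recent slots. In case (a), this has error $O(r)$ after a transient of length $O(\tau)$. It does not need the initial state.

### 4.3 Tracking and planning

Now suppose that the system is fully actuated:
$$x=(p,\dot p,\dots,p^{(k-1)}),\qquad p^{(k)}=f_k(x)+u+w,\qquad k\ge2. \tag{6}$$
A disturbance-free plan $(x^*,u^*)$ on $[0,T]$ *has margin* if it starts in $\operatorname{int}X_I$, stays in $\operatorname{int}D_x$, and satisfies $\sup\|u^*\|<\bar u-4\cdot3^k\bar w$.

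**Theorem 3 (Optimal tubes).** *Assume (A2) and (6), and fix $\theta$ and a plan with margin.*

*(a) With $S$ and $r$ as in either part of Theorem 2, a policy keeps $\|p-p^*\|\le Cr$ on $[0,T]$ for all admissible cameras and allowed disturbances.*

*(b) Suppose also that $d\ge2$, $L\ne1$, and the first coordinate of $\dot p^*$ is positive throughout. For random data, w.h.p., the plan and its start can be shifted by $O(N^{-j/\lambda_j}\log N)$ in pose so that a policy keeps the pose within $CN^{-j/\lambda_j}$ of the new plan, for all admissible cameras and allowed disturbances.*

Together with Theorem 1, this shows that planning gains exactly the logarithm in this setting. Finally, (A2) cannot simply be dropped.

**Proposition 1 (Departing from rest).** *Let $p^{(k)}=u+w$ start at rest at $z_I$, with $g=\varrho(z_I)>0$. Put $\kappa=\min\{1,L,\bar w/\bar u\}$. Any policy that moves the pose a distance $g/4$, under camera $h_0$ and $w=0$, is $\kappa g/8$-fooled.*

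For a fixed start and random data, $\Pr(g\le sN^{-1/m})\le Cs^m$, so the single-image rate returns.

## 5 Results

We evaluate the exponents for three systems, all with bounded inputs and noiseless images.

**4D nonholonomic car [1].** The pose is position and heading, and there are five environment parameters, so $m=8$. The disturbance acts on the heading rate, so $k=1$. The trusted speeds lie in $[2,5]$, which gives (A2). Theorem 1 shows that no policy improves the exponent $1/8$. The raw reading attains it by (1).

**6D planar quadrotor [1].** Here $m=3$ and $k=2$. On a compact domain where $\dot p\neq0$, Theorems 1 and 2 apply. Up to logarithms, pose estimates of accuracy $\varepsilon$ require $\varepsilon^{-5/2}$ random images if $L<1$, and $\varepsilon^{-11/4}$ if $L>1$. Single-image bounds require $\varepsilon^{-3}$. This system is underactuated, so Theorem 3 does not apply.

**Planar double integrator.** With a fixed environment, $m=k=2$. Under the hypotheses of Theorem 3(b), the optimal tube radius has order $N^{-2/3}$ for $L<1$ and $N^{-4/7}$ for $L>1$. Single-image bounds give $N^{-1/2}$.

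## 6 Discussion and Conclusion

Under (A1)–(A2), the single-image exponent can be improved exactly when the relative degree exceeds one. No deterministic policy saves more than $1-1/k$ of a dimension. For $L>1$, collecting data on walls is polynomially better than sampling uniformly.

The analysis has limits. The slower rate for $L>1$ uses cameras that are locally constant near isolated training points. The Lipschitz error assumption permits such cameras, but an added injectivity assumption would exclude them. At $L=1$, we prove only that the random-data exponent lies between the two values. We do not treat image noise, randomized policies, or optimal tracking for underactuated systems. We also do not claim that (4) can be solved efficiently.

# Appendix

For random data, take Poisson-length initial segments of the same sample sequence. This gives uniform Poisson processes $S^-$ and $S^+$ on $Q$, of mean sizes $N/2$ and $2N$, with $S^-\subseteq S\subseteq S^+$ w.h.p. Blindness survives deleting points, and (5) survives adding them. We may therefore use $S^+$ for lower bounds and $S^-$ for upper bounds.

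## A Proofs of the lower bounds

Let $\Pi$ be the projection of $z$ onto $p$. For $F:\mathbb R^m\to\mathbb R^m$, define the camera $h_F(z)=h_0(\Pi F(z),\theta)$. Its error is $\Pi(F(z)-z)$. If $F$ fixes $S$, its training images are those of $h_0$. Define
$$\psi_r(\xi)=\xi\min\{1,(2r/\|\xi\|-1)_+\},\qquad \psi_r(0)=0.$$
This map equals $\xi$ for $\|\xi\|\le r$ and vanishes for $\|\xi\|\ge2r$. Between these radii, its radial derivative is $-1$ and its tangential derivatives lie in $[0,1]$. It is therefore 1-Lipschitz.

### Proof of Lemma 1

*Baseline camera.* If $i=1$, put $P=0$. If $i=2$, call $s\in S$ *isolated* when no other training point is within distance $4r$, and put
$$P(z)=\sum_{s\text{ isolated}}\psi_r(z-s).$$
The summands have disjoint supports, so $P$ is 1-Lipschitz. It also vanishes on $S$. Hence $G=\mathrm{id}-P$ gives an admissible camera $h_G$.

Let $x_0,u_0,z_0$ be the run with $h_G$ and $w=0$. Let $I=[t_0,t_1]$ be its blind window.

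*A second motion.* By (A1) and compactness, there is a unit vector $\xi$ for which $V=Dg_{k-1}(x_0(t_0))B_w\xi$ has $\|V\|\ge c$. Let $x_1$ use the same input $u_0$, with disturbance $\sigma\xi$ on $I$ and zero before. The constant $\sigma\in(0,\bar w]$ is chosen below.

Gronwall's inequality gives $\|x_1-x_0\|\le C\sigma\tau$ on $I$. Put $\Delta=p_1-p_0$. On $I$, (A1) gives
$$\begin{aligned}\Delta^{(k)}&=g_k(x_1)-g_k(x_0)+[Dg_{k-1}(x_1)-Dg_{k-1}(x_0)]Bu_0+\sigma Dg_{k-1}(x_1)B_w\xi\\&=\sigma(V+O(\tau)).\end{aligned}$$
All lower derivatives of $\Delta$ vanish at $t_0$. Integrating,
$$\|\Delta(t_1)\|\ge c\sigma r,\qquad \|\Delta\|\le C\sigma r,\qquad \|\dot\Delta\|\le C\sigma. \tag{7}$$

*A second camera.* The function $\langle\nu,p_1(t)\rangle$ increases at rate at least $v$ on $[0,t_1]$. For $z=(p,\theta')$, let $t(z)\in I$ solve $\langle\nu,p_1(t)\rangle=\langle\nu,p\rangle$, clamped to the endpoints of $I$. This function is $1/v$-Lipschitz. Define
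$$\Psi(z)=\Big(1-\frac{\operatorname{dist}(z,z_1(I))}{r}\Big)_+\Delta(t(z)),\qquad F(z)=G(z-\Psi(z)).$$
By (7), $\operatorname{Lip}\Psi\le C\sigma$. Choose $\sigma$ so that $\|\Delta\|\le r$ and $\operatorname{Lip}\Psi\le\kappa$, where $\kappa=L$ if $i=1$ and $\kappa=(L-1)/2$ if $i=2$. Then
$$F-\mathrm{id}=-\Psi-P\circ(\mathrm{id}-\Psi)$$
has Lipschitz constant at most $\kappa$ if $i=1$, and at most $1+2\kappa$ if $i=2$. Both values equal $L$.

Next, $F$ fixes every $s\in S$. This is clear if $\Psi(s)=0$. Otherwise $s$ is within $2r$ of $z_0(I)$. For $i=1$, this contradicts blindness. For $i=2$, blindness forces $s$ to be isolated. Since $\|\Psi(s)\|\le r$, we then have $G(s-\Psi(s))=s$. Thus $h_F$ is admissible and has the same training images as $h_G$.

Finally, $\Psi(z_1(t))=\Delta(t)$ for all $t\le t_1$; before $t_0$, both sides vanish. Hence $F(z_1(t))=G(z_0(t))$, and the runtime images agree. By causality and uniqueness, $(x_1,u_0)$ is the closed-loop run with camera $h_F$. The first bound in (7) completes the proof. ∎

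### Proof of Theorem 1

Take $n=\lfloor T_0/\tau\rfloor$ consecutive windows of length $\tau$. Fix a motion $z^\circ$ and a constant $A$. Call a window $I$ *crowded* if some ball of radius $Ar$ centered on $z^\circ(I)$ contains at least $j$ points of $S^+$. We need three facts.

(i) *A window is crowded with probability at most $C\mu$.* Each such ball lies in one of $C\tau/r$ fixed balls of radius $(A+1)r$. Each fixed ball contains at least $j$ points with probability at most $(CNr^m)^j$. Now use (2).

(ii) *If $j=1$ or $Nr^m\to0$, a window is uncrowded with probability at least $e^{-C\mu}$.* For $j=1$, use the Poisson void probability. For $j=2$, use Harris's inequality: decreasing events of a Poisson process are positively correlated [13, Ch. 20]. Applied to the fixed balls, it gives the lower bound $(1-(CNr^m)^2)^{C\tau/r}\ge e^{-C\mu}$.

(iii) *For some constant $b$, the crowding events of every $b$-th window are independent.* Their $Ar$-neighborhoods are disjoint once $(b-1)v\tau>2Ar$, and $r\le\tau$.

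**(a)** Encode a motion by rounding $\theta$ and the vectors
$$J_h=\big(\tau^lp^{(l)}(h\tau)\big)_{l<k},\qquad 0\le h<n,$$
to a lattice of spacing $r$. By Taylor's theorem, $J_{h+1}$ equals a fixed linear function of $J_h$ up to $O(r)$. So each rounded vector leaves at most a constant number $K$ of choices for the next. There are thus at most $r^{-C}K^n$ codes. Motions with the same code stay within $C'r$ of each other on $[0,n\tau]$.

Fix one representative per code and take $A=C'+6$. By (i) and (iii), the probability that some representative has only crowded windows is at most
$$r^{-C}K^n(C\mu)^{n/b}.$$
Choose $r$ so that $\mu$ is a small enough constant. The bound is then at most $r^{-C}2^{-n}$, which tends to zero. So w.h.p. every motion has a $j$-blind window. Apply Lemma 1.

**(b)** Take $z^\circ$ to be the plan, $A=7$, and $\mu=c\log N$. Then $\log(1/\tau)$ has order $\log N$. If $j=2$, then $k\ge2$ and $Nr^m\to0$. For small $c$, (ii) shows that each window is uncrowded with probability at least $\sqrt\tau$. By (iii), all windows are crowded with probability at most $(1-\sqrt\tau)^{n/b}\to0$.

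Given an uncrowded window, the baseline run either leaves the $r$-tube around the plan or has a $j$-blind window. In the second case, apply Lemma 1. Under the planned open-loop input, the baseline run is the plan itself, so the second case occurs.

**(c)** Let $\zeta=(p_I,\theta)$ range over a fixed small ball, holding the other coordinates of $x_I$ fixed. On $[0,\tau]$, every motion from $\zeta$ is within $Mr$ of
$$\gamma_\zeta(t)=\zeta+\sum_{1\le l<k}g_l(x_I)t^l/l!.$$
For small $\tau$, the map $\zeta\mapsto\gamma_\zeta(t)-\zeta$ is $1/2$-Lipschitz.

Suppose that $[0,\tau]$ is not 1-blind for some motion from $\zeta$. Then $\|\gamma_\zeta(t)-s\|\le Cr$ for some $s\in S$ and $t\in r\mathbb Z\cap[0,\tau]$. Each pair $(s,t)$ confines $\zeta$ to a set of diameter $O(r)$. These starts therefore occupy volume at most
$$CN(\tau/r)r^m=CNr^{\lambda_1}.$$
For $r=cN^{-1/\lambda_1}$ with $c$ small, they do not fill the ball. Apply Lemma 1 with $i=1$ at a remaining start. ∎

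### Proof of Proposition 1

Stop the run $(p_0,u_0)$ when $\|p_0-p_I\|$ first equals $g/4$. The same input with the allowed disturbance $\kappa u_0$ gives
$$p_1=p_I+(1+\kappa)(p_0-p_I),$$
which stays within $g/2$ of $p_I$. Set
$$F(z)=z-\frac{\kappa}{1+\kappa}\psi_{g/2}(z-z_I).$$
Then $F$ fixes $S$, the camera $h_F$ is admissible, and $F(z_1)=z_0$. The images agree, and the final poses are $\kappa g/4$ apart. ∎

## B Proofs of the estimation bounds

Suppose that $\|\Delta\|\le r$ and $\|\Delta^{(k)}\|\le2M$ on $(-\infty,t_1]$. At any $t\le t_1$, the Taylor polynomial of $\Delta$ of degree $k-1$ is bounded by $(1+2M)r$ on $[t-\tau,t]$. Equivalence of norms on polynomials gives the Landau-type inequality
$$\|\Delta^{(l)}(t)\|\le C_0\tau^{k-l}\qquad(l<k), \tag{8}$$
where $C_0$ depends only on $k$ and $M$.

Put $\beta=\eta/(2\max\{1,L\})\le1/4$. Fix $a>0$ with
$$2aC_0(1+L)<\eta,\qquad Ma^k\le\beta/16.$$
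Each of the following conditions implies (5):

- **(R1)** $L<1$ and $\varrho(z(t))\le\beta r$. The left side of (5) is then at most $L(1+2\beta)r\le(1-\eta)r$.
- **(R2)** Both $\varrho(z(t))$ and $\varrho(z(t)+\delta)$ are at most $\beta r$. The left side is then at most $\eta r\le(1-\eta)r$.

### Proof of Lemma 2

Let $q$ satisfy (4), and extend $\Delta=q-p$ by zero to negative times. The initial derivatives agree, so $\|\Delta^{(k)}\|\le2M$ almost everywhere and $\Delta^{(k-1)}$ is Lipschitz.

Suppose that $\|\Delta\|$ first reaches $r$ at $t_1$, and put $\delta=\Delta(t_1)$. By (8), $\|\dot\Delta\|\le C_0r/\tau$ up to $t_1$. Hence $t_1\ge\tau/C_0>2a\tau$. The interval $[t_1-2a\tau,t_1]$ contains a slot, on which $\|\Delta-\delta\|\le2aC_0r$. At the time $t$ supplied by (5), conditions (1) and (4) give
$$(1-2aC_0)r\le\|\Delta(t)\|\le L\varrho(z(t))+L\varrho(z(t)+\Delta(t))\le(1-\eta+2aLC_0)r.$$
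This contradicts the choice of $a$.

Thus $\|\Delta\|<r$ throughout, and (8) bounds its derivatives. Holding the estimates for time $r$ adds at most $Mr$. Take $C_1=C_0+M$. ∎

**Lemma B.1 (Resolving a family).** *Let $k\ge2$, $L\ne1$ and $Nr^m\le1$. Consider a family of motions on one slot, of diameter $\Lambda$ in the uniform norm. There is an event on which all of them are resolved, which depends only on the points of $S^-$ within $2r$ of the family, and whose complement has probability at most $C(1+\Lambda/r)^Ce^{-c\mu}$.*

*Proof.* On a slot, each motion is within $\beta r/16$ of its Taylor polynomial. These polynomials lie in a space of fixed dimension. So the family splits into at most $C(1+\Lambda/r)^C$ classes of diameter at most $\beta r/4$. Choose a representative $z^\circ$ from each class. Choose also a $\beta r/4$-net, of bounded size, of the sphere $\|\delta\|=r$.

Fix $z^\circ$ and a net point $\delta^\circ$. Take at least $c\tau/r$ times $t_h$ in the slot, spaced by $4r/v$. The points $z^\circ(t_h)$ are at least $4r$ apart. Hence the balls of radius $\beta r/2$ about all the points $z^\circ(t_h)$ and $z^\circ(t_h)+\delta^\circ$ are disjoint. For small $r$, they lie in $Q$. Each is occupied, independently, with probability at least $cNr^m$.

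Call $t_h$ successful if its first ball is occupied (for $j=1$), or if both its balls are occupied (for $j=2$). No time succeeds with probability at most
$$\big(1-c(Nr^m)^j\big)^{c\tau/r}\le e^{-c\mu}.$$
A success gives (R1) or (R2) for every motion in the class and every $\delta$ within $\beta r/4$ of $\delta^\circ$. Take a union bound over classes and net points. ∎

### Proof of Theorem 2

**(a)** Choose $r$ so that $\mu=C\log N$. Since $k\ge2$, we have $Nr^m\to0$. Apply Lemma B.1 to all motions on a slot, a family of bounded diameter. By time invariance, the same event covers every slot. Its failure probability tends to zero when $C$ is large. Now apply Lemma 2.

**(b)** For each of the $d$ pose coordinates, take the hyperplanes on which that coordinate is a multiple of $va\tau/\sqrt d$. Let $S$ be a $\beta r$-net of the $r$-neighborhood of these hyperplanes in $Q$. It can be chosen with
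$$|S|\le C\tau^{-1}r^{-(m-1)}=Cr^{-\lambda_1},$$
which is at most $N$ for the stated $r$.

During a slot the pose is displaced by at least $va\tau$, so it meets one of the hyperplanes. At that time (R2) holds for every $\delta$. Apply Lemma 2. ∎

### Proof of Remark 1

On the event used in (a), every slot contains a time with $\varrho(z)\le\beta r$. At that time $\varrho(y,\theta)\le(1+L)\beta r\le\eta r$, so the reading is accepted. Every accepted reading satisfies
$$\|y-p\|\le L(\eta r+\|y-p\|),$$
and hence $\|y-p\|\le r/2$.

Take one accepted reading from the last completed slot and from each of the $k-1$ alternate slots before it. Their times are $a\tau$-separated and within $2ka\tau$ of the present. The Lagrange extrapolation weights are therefore at most $(2k)^{k-1}$. Extrapolation reproduces the Taylor polynomial of $p$, whose remainder is $O(r)$ at these times. The total error is $O(r)$. ∎

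## C Proof of Theorem 3

**(a)** Choose a constant $b>0$ with $C_1((1+b)^k-1)\le\bar w$, and put $\omega=b/\tau$. Apply
$$u=u^*-\sum_{l<k}\binom kl\omega^{k-l}\big(\hat p_l-p^{*(l)}\big),$$
projected onto the ball of radius $\bar u$. Let $E=p-p^*$, whose derivatives of order below $k$ start at zero. Consider the time until one of the bounds
$$\|E^{(l)}\|\le4\bar w\,2^l\omega^{l-k}\qquad(l<k) \tag{9}$$
first becomes an equality.

Until then, for small $r$, the state lies in $D_x$ and $\|f_k(x)-f_k(x^*)\|\le\bar w$. By Lemma 2, estimation errors contribute at most $C_1((1+b)^k-1)\le\bar w$ to the feedback. The whole feedback term is at most
$$4\bar w(3^k-2^k)+\bar w\le4\cdot3^k\bar w,$$
so the projection is inactive. Consequently,
$$\|(d/dt+\omega)^kE\|\le3\bar w.$$
The filters $1/(s+\omega)$ and $s/(s+\omega)$ have uniform-norm gains at most $1/\omega$ and $2$. Thus (9) holds with $3$ in place of $4$, and equality is never reached. This gives the tube radius $C_2r$, with $C_2=4\bar wb^{-k}$.

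The argument needs only that motions within $C_2r$ of the plan are resolved on each slot. It is also uniform over plans with margin that stay in a fixed compact subset of $\operatorname{int}D_x$.

**(b)** Choose $r$ so that $\mu$ is a large constant, fixed below. Then $Nr^m\to0$. Group the slots into $n$ consecutive blocks of $A$ slots each, truncating at $T$. The constant $A$ is also fixed below. Let $H=\lceil2\log_2n\rceil$. For $0\le\ell\le H$, define *lane* $\ell$ as $p^*+\ell r\,\mathbf e_2$, where $\mathbf e_2$ is the second coordinate vector.

For each slot of block $i$, apply Lemma B.1 to the motions within $(C_2+1)r$ of lane $\ell$. Call the site $(i,\ell)$ *open* if all the resulting events occur. These families have diameter $O(r)$, so a site is closed with probability at most
$$\pi=CAe^{-c\mu}.$$

A site depends only on points within $(C_2+3)r$ of its piece of lane. The first coordinate of $\dot p^*$ has a positive minimum $v'$. So for small $r$, these regions are disjoint when $|i-i'|\ge2$. They are also disjoint when $|\ell-\ell'|>2(C_2+3)(1+M/v')$. Indeed, an intersection forces the two times to be within $2(C_2+3)r/v'$, and the second coordinate then bounds $|\ell-\ell'|$. We can therefore color the sites with a bounded number $\chi$ of colors, so that sites of one color are independent.

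Following [12], start from any site in lane $0$ and allow two kinds of move:

- from a closed site $(i,\ell)$ up to $(i,\ell+1)$;
- from any site $(i,\ell)$ with $\ell\ge1$ down to an existing site $(i\pm1,\ell-1)$.

If lane $H$ is reachable, it is reached by a self-avoiding path with $h\ge H$ moves. At least $h/2$ of these moves go up, from distinct closed sites. At least $h/(2\chi)$ of those sites share a color. Choose $\mu$ so that $3\pi^{1/(2\chi)}\le1/2$. The probability of reaching lane $H$ is then at most
$$n\sum_{h\ge H}3^h\pi^{h/(2\chi)}\le2n2^{-H}\le2/n\to0.$$

Otherwise, let $\ell_i<H$ be the highest reachable lane in block $i$. The site $(i,\ell_i)$ is open, since an upward move would be possible if it were closed. The downward moves give $|\ell_{i+1}-\ell_i|\le1$.

During block $i$, move the plan from lane $\ell_i$ to lane $\ell_{i+1}$ along a fixed smooth monotone step with flat ends. In the last block, stay in the same lane. The pose shifts by at most $Hr=O(r\log N)$. Its $l$-th derivative changes by at most $Cr(Aa\tau)^{-l}$ for $1\le l\le k$. Hence the planned state changes by $o(1)$, and the planned input changes by at most $C(Aa)^{-k}+o(1)$. Fix $A$ large enough to preserve the margin, and then fix $\mu$ as above.

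On block $i$, the new plan is within $r$ of the open lane $\ell_i$. Every motion within $C_2r$ of it is therefore resolved on each slot. The argument of part (a) gives the tube radius $C_2r=CN^{-j/\lambda_j}$. ∎
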